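# The Price of Warm-Starting LinUCB in Linear Bandits with Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization in stochastic linear bandits when the learner holds offline data, collected by a fixed design from the same model. The standard way to use such data is to *warm-start* LinUCB, pooling the offline and online samples in one least squares fit. Vijayan et al. (2026) and Chandak et al. (2026b) found that the known regret bounds for this method are suboptimal. We show that the method itself is suboptimal, and determine by how much.

Suppose the offline data leave $k$ of the $d$ directions poorly explored and have effective dimension $d_{\rm eff}$. Over a horizon $T\ge d^6$, warm-started LinUCB has worst-case regret $\tilde\Omega(\sqrt{k\,d_{\rm eff}T})$ for **every** rule that chooses its confidence radii, including data-dependent rules. The bound is tight when the remaining directions are sufficiently explored. Over all offline eigen-spectra, the largest ratio between the best-tuned warm-started LinUCB and the minimax regret is $\tilde\Theta(d^{1/4})$. The loss disappears if the eigenvalues of the offline Gram matrix are clipped, so it pays to understate the precision of unbiased data.

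## 1 Introduction

Optimism is one of the main principles of bandit optimization (Lattimore & Szepesvári, 2020). In linear bandits it leads to LinUCB, which pulls the arm with the largest estimated reward plus a multiple of its standard error. Without offline data its regret is $\tilde O(d\sqrt T)$, which is minimax optimal (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

In many applications the learner also has a log of earlier observations. Warm-starting adds this log to the regression. If the log comes from the same model, the pooled statistics are sufficient under Gaussian noise, so pooling loses no information. In multi-armed bandits the resulting algorithm is minimax optimal up to logarithmic factors (Cheung & Lyu, 2024).

Vijayan et al. (2026) studied the linear case. They measured the quality of the log by the eigen-spectrum of its Gram matrix and designed an elimination algorithm, OOPE. One motivation was that the usual bound for warm-started LinUCB can be worse than theirs by a factor $\sqrt d$. Chandak et al. (2026b) found a similar gap under partial coverage. Both comparisons concern upper bounds for particular radii, which leaves two questions:

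> *Can a better radius make warm-started LinUCB minimax optimal?*
> *If not, how much does it lose?*

**Current work.** We show that no radius suffices, and that the worst-case loss is $d^{1/4}$ up to logarithmic factors. The cause is a winner's curse. LinUCB favours arms whose well-explored features were overestimated offline. When these arms disappoint, the pooled regression blames their poorly explored features, about which it knows less. An arm that combines $k$ such features is then underestimated by $\sqrt k$ times the original error.

**Contributions.**

- We construct one instance on which warm-started LinUCB has regret $\tilde\Omega(\sqrt{k\,d_{\rm eff}T})$ for every radius rule (Theorem 4.2). The arm set is fixed and finite, and the noise is standard Gaussian.
- We prove that a radius of order $\sqrt{d_{\rm eff}}$, up to logarithms, gives regret $\tilde O(\sqrt{D\,d_{\rm eff}T})$ (Theorem 4.5). Here $D$ is a spectral dimension that equals $k$ when $k\ge1$ and the other offline eigenvalues are at least $T/k$.
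- We show that clipping the offline eigenvalues makes LinUCB minimax optimal up to a logarithmic factor (Theorem 5.1). Comparing the rates gives the exponent $1/4$ (Corollary 5.2).

The lower bound must hold against a rule that reacts to the data. This raises two technical issues.

(a) *Online noise.* Early in the run, the online noise is larger than the bias we create. A rule might try to stop sampling arms while they look good, and so lift the estimate of the optimal arm. Lemma 4.1 shows that the order in which LinUCB samples arms prevents this.

(b) *Very large radii.* With a huge radius, LinUCB ignores its estimates and avoids the winner's curse. We add costly arms at many scales, which absorb the pulls whenever the radius is that large.

**Organization of the paper.** Section 2 reviews related work and Section 3 fixes the setting. Section 4 bounds the regret of warm-started LinUCB from both sides. Section 5 treats clipping and the price of warm-starting. The main proofs are in the Appendix.

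## 2 Related Work

**Offline data in linear bandits.** With $k$ unexplored directions and exponentially many arms, Vijayan et al. (2026) obtained $\tilde O(\sqrt{dkT})$ for OOPE and a lower bound of $\Omega(k\sqrt T)$. Chandak et al. (2026b) reached $\tilde O(k\sqrt T)$ by Gaussian-width elimination, when the other eigenvalues are at least $(d-k)T/k$. Their bound for LinUCB in that regime is $\tilde O(\sqrt{dkT})$.

Optimistic algorithms with pooled data are also analysed by Chandak et al. (2026a), Han et al. (2026) and Zhou et al. (2026). For unbiased data, the last of these gives $\tilde O(\sqrt{d\,d_{\rm eff}T})$. Theorem 4.5 replaces $d$ by $D$. To our knowledge, no earlier lower bound separates warm-starting from the minimax rate for all radii.

**Limits of optimism.** Lattimore & Szepesvári (2017) showed that optimism can miss the asymptotic instance-dependent rate. Ben Yahmed et al. (2026) showed that LinUCB with a small radius can lock onto a wrong vertex of a polytope. Both results are purely online, where a suitable radius is still minimax optimal.

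**Bias from adaptive sampling.** Several ideas behind our instance are known.

- Selecting the best of many noisy estimates overestimates its value (Smith & Winkler, 2006).
- Small errors in many coordinates can add up along one direction. This is used for misspecified bandits by Lattimore et al. (2020), for Thompson sampling by Hamidi & Bayati (2020), and for adaptive regression by Khamaru et al. (2021) and Lattimore (2023).
- Optimistic sampling biases sample means downwards in expectation (Nie et al., 2018; Shin et al., 2019). Lemma 4.1 is a pathwise relative of this fact.

In our instance the model is exact and the offline design is fixed, so the algorithm creates the bias itself.

## 3 Preliminaries and Problem Formulation

An instance consists of a finite arm set $\mathcal A\subset\mathbb R^d$, a parameter $\theta^*$ and a fixed list of $T_{\rm off}$ offline arms from $\mathcal A$. A pull of $a$, offline or online, returns $\langle a,\theta^*\rangle$ plus independent $N(0,1)$ noise. The learner sees the offline data and then pulls $a_1,\dots,a_T$, with rewards $y_t=\langle a_t,\theta^*\rangle+\eta_t$. Its regret is
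$$R_T=\sum_{t=1}^T\langle a^*-a_t,\theta^*\rangle,$$
where $a^*$ is an optimal arm.

Let $W$ be the sum of $xx^\top$ over the offline pulls $x$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$.

**Assumption 3.1.** *All arms and $\theta^*$ lie in the Euclidean unit ball.*

**Assumption 3.2.** *We have $d\ge2$, $T\ge d^6$ and $\lambda_1\le T^2$.*

The condition on $\lambda_1$ only serves to absorb additive constants. Let $\mathcal P(\lambda)$ be the class of instances with offline spectrum $\lambda$. This follows Vijayan et al. (2026), except that we bound $\theta^*$ and do not prescribe $T_{\rm off}$ or $|\mathcal A|$.

**Warm-started LinUCB.** Let $V_0=I+W$ and $\hat\theta_0=V_0^{-1}\sum xy$, where the sum runs over the offline pairs $(x,y)$. Put
$$V_t=V_0+\sum_{s\le t}a_sa_s^\top,\qquad \hat\theta_t=V_t^{-1}\Big(V_0\hat\theta_0+\sum_{s\le t}a_sy_s\Big).\tag{1}$$
In round $t+1$ the algorithm pulls an arm that maximizes the *index*
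$$\langle a,\hat\theta_t\rangle+\beta_t\|a\|_{V_t^{-1}}.\tag{2}$$

A *radius rule* chooses $\beta_t\ge0$ and breaks ties. It may use $\mathcal A$, $T$, all data seen so far and independent randomness. Define
$$\mathcal R_{\rm warm}(\lambda)=\inf_{\text{radius rules}}\ \sup_{\mathcal P(\lambda)}\mathbb E R_T,\qquad 
\mathcal R_{\rm minmax}(\lambda)=\inf_{\text{all algorithms}}\ \sup_{\mathcal P(\lambda)}\mathbb E R_T .$$

**Notation.** We write $\|x\|_M^2=x^\top Mx$. The constants $c,C$ are universal, and tildes hide powers of $\log T$. With $\lambda_{d+1}=\infty$, we use four functions of the spectrum:
$$d_{\rm eff}=\sum_{j=1}^d\frac{T}{T+\lambda_j},\qquad k=\#\{j:\lambda_j\le T/d^2\},$$
$$D=\min\{j\ge1:\lambda_{j+1}\ge T/j\},\qquad \Gamma=\min_{0\le j\le d}\Big\{j+\Big(\sum_{i>j}T/\lambda_i\Big)^{1/2}\Big\}.$$

The first is the spectral term in the effective dimension of Vijayan et al. (2026). The second counts poorly explored directions. The third is a version of the effective dimension of Valko et al. (2014). The fourth will give the minimax rate.

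These quantities satisfy
$$\Gamma\ge\max\{k,\ \sqrt{d_{\rm eff}},\ D-1\}.\tag{3}$$
To see this, write $\Gamma=j+s$ at the minimizing $j$. Then $d_{\rm eff}\le j+s^2\le\Gamma^2$. If $j<k$, then $s\ge d$. If $j<D-1$, then $\lambda_D<T/(D-1)$ gives $s\ge D-1-j$.

## 4 Regret of Warm-Started LinUCB

### 4.1 The hard instance

Let $\ell=\lceil10^4\log T\rceil$, and suppose that
$$k\ge\ell^5\quad\text{and}\quad d_{\rm eff}\ge k\ell^5.\tag{4}$$
Put $r=\lfloor k/2\rfloor$, $J=\{k+1,\dots,d-1\}$, $p_j=T/(T+\lambda_j)$ and $m=\sum_{j\in J}p_j$. Define
$$b=\frac1\ell\sqrt{\frac mT},\quad \mu=\frac b\ell,\quad q=\sqrt{\frac r\ell},\quad \Delta=\frac{q\mu}2,\quad n_0=\frac1{4r\mu^2},\quad \tau_i=\sqrt{\frac{1+\lambda_i}{n_0}} .$$
Let $U$ be the set of vertices of a box in the explored coordinates:
$$U=\Big\{\sum_{j\in J}\pm\frac{p_j}{\ell}\sqrt{\frac{\lambda_j}{mT}}\;e_j\Big\}.$$

Split $\{r+1,\dots,k\}$ into blocks $B_0,\dots,B_{\ell-1}$, each of size at least $r/(2\ell)$. Put $\gamma_\alpha=Tb/(2^\alpha n_0)$. The parameter is
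$$\theta^*_i=\mu/\tau_i\ \ (i\le r),\qquad \theta^*_j=-\gamma_\alpha\ \ (j\in B_\alpha),\qquad \theta_j^*=0\ \ (j\in J),\qquad \theta^*_d=\tfrac12 .$$
With $n_{\rm off}=\lceil\max(T,\lambda_d)\rceil$, the arms are as follows.

| Type | Arms | Mean reward |
|---|---|---|
| Group $i\le r$ | $a(i,u)=\tau_ie_i+u$ for $u\in U$ | $\mu$ |
| Optimal | $a^*=\frac q{2r}\sum_{i\le r}\tau_ie_i$ | $\Delta$ |
| Safe | $\Delta e_d$ | $\Delta/2$ |
| Sentinel | $e_j$ for $j\in B_\alpha$ | $-\gamma_\alpha$ |
| Logging | $x_j=\pm\sqrt{\lambda_j/n_{\rm off}}\,e_j$ for $\lambda_j>0$ | at most $0$, by choice of sign |

The offline design pulls each logging arm $n_{\rm off}$ times, so $W=\operatorname{diag}(\lambda)$.

The intuition is as follows. Within a group, LinUCB chooses the $u$ that looked best offline. That $u$ is overestimated by about $b$, so the fit lowers its estimate of $\tau_i\theta_i^*$ to compensate. Since $b\gg\mu$, pulling the groups never reveals that $a^*$ is good. At small radii $a^*$ then loses to the safe arm, and at large radii it loses to a group arm of greater width.

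### 4.2 Lower bound for every radius rule

Among groups with similar estimates, LinUCB prefers those pulled less often. So if it pulls a group whose estimate is negative, no less-pulled group can have a clearly positive estimate. The next deterministic lemma turns this into a bound on the sum of all the estimates.

**Lemma 4.1 (Ordered sampling).** *Let $n_0>0$ and $F,\delta\ge0$. Consider $r$ groups with counts $n_i$, initially zero, and totals $Y_i$, initially satisfying $\sum_iY_i\le0$. Put $N_i=n_0+n_i$.*

*In each of $t\le T$ rounds at most one group is selected. Its count rises by one and its total receives an increment. Let $X_n(s)$ be the sum of the increments received up to round $s$ by groups whose count before the round was less than $n$. Suppose that:*

1. *$X_n(s')-X_n(s)\le F$ for all $0\le n\le T$ and $0\le s\le s'\le t$.*
2. *Whenever a group $i$ with $Y_i<0$ is selected, every group $j$ with $n_j\le n_i$ has $Y_j\le\delta N_j$. All values here are taken before the round.*

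*Then, after round $t$,*
$$\sum_{i\le r}\frac{Y_i}{N_i}\le\frac F{n_0}+\delta r(2+\log T).$$

The proof is in Appendix A.1. We now state the main result, which is proved in Appendix A.2.

**Theorem 4.2 (Lower bound).** *Under (4), the instance of Section 4.1 belongs to $\mathcal P(\lambda)$ and has at most $2^d$ arms. On this instance, for every radius rule, with probability at least $1/4$,*
$$R_T\ge\frac{\sqrt{k\,d_{\rm eff}T}}{10\,\ell^{5/2}} .$$

The instance does not depend on the rule. Hence the bound holds even for a rule tuned with knowledge of $\theta^*$.

*Remark (Other acquisition functions).* Suppose an algorithm maximizes $f_t(\langle a,\hat\theta_t\rangle,\|a\|_{V_t^{-1}})$, where $f_t$ is convex and differentiable with $\partial_1f_t>0$ and $\partial_2f_t\ge0$. By the gradient inequality, the chosen arm also maximizes (2) with $\beta_t=\partial_2f_t/\partial_1f_t$, evaluated at that arm. So Theorem 4.2 also covers expected improvement.

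When (4) fails, a lower bound for all algorithms is enough. The following is the perturbed-hypercube argument of Vijayan et al. (2026), adapted to our class in Appendix A.3.

**Proposition 4.3.** *For every spectrum, $\mathcal R_{\rm minmax}(\lambda)\ge\Gamma\sqrt T/16$.*

If (4) fails, then (3) gives $\Gamma\ge\sqrt{k\,d_{\rm eff}}/\ell^{5/2}$. Combining the two cases gives the following.

**Corollary 4.4.** *For every spectrum, $\mathcal R_{\rm warm}(\lambda)\ge c\sqrt{k\,d_{\rm eff}T}/\log^{5/2}T$.*

### 4.3 Regret bound for a tuned radius

**Theorem 4.5 (Upper bound).** *For every spectrum there is a constant radius $\beta=O\big(\sqrt{(1+d_{\rm eff})\log T}\big)$ for which warm-started LinUCB satisfies, on all of $\mathcal P(\lambda)$,*
$$\mathbb ER_T\le C\sqrt{D\,d_{\rm eff}T}\,\log T .$$

The proof is in Appendix A.4. The confidence ellipsoid of this radius need not contain $\theta^*$. It contains a nearby parameter, which suffices.

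Together with Corollary 4.4, this gives $\mathcal R_{\rm warm}=\tilde\Theta(\sqrt{k\,d_{\rm eff}T})$ whenever $D=O(k)$.

*Remark (Earlier comparisons).* In the partial-coverage regime of Chandak et al. (2026b), we have $D\le k$ and $d_{\rm eff}\le2k$. Theorem 4.5 therefore improves their LinUCB bound from $\tilde O(\sqrt{dkT})$ to the optimal $\tilde O(k\sqrt T)$. The example of Vijayan et al. (2026) has a flat spectrum, where tuned warm-starting is also optimal (Table 1 with $k=0$). The actual separation occurs outside both regimes.

## 5 Improving the Dimension Dependence by Clipping

In the hard instance, the regression trusts the offline estimate too much to blame it for the disappointing rewards. This suggests lowering the precision assigned to it. Oetomo et al. (2023) inflate the prior covariance to guard against drift between the two stages. Here a similar change helps without any drift.

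**Clipped LinUCB.** If $\Gamma\ge1$, replace each eigenvalue $1+\lambda_j$ of $V_0$ by $\min\{1+\lambda_j,\,T/\Gamma\}$. Keep the eigenvectors and the estimate $\hat\theta_0$, and run (1)–(2) from the new matrix. If $\Gamma<1$, leave $V_0$ unchanged.

**Theorem 5.1.** *With a suitable constant radius, Clipped LinUCB has $\mathbb ER_T\le C\,\Gamma\sqrt T\log T$ on all of $\mathcal P(\lambda)$.*

The proof is in Appendix B.1. By Proposition 4.3 this rate is optimal up to the logarithm, so it is the benchmark for warm-starting.

**Corollary 5.2 (Price of warm-starting).**
$$\frac{c\,d^{1/4}}{\log^{7/2}T}\ \le\ \sup_\lambda\frac{\mathcal R_{\rm warm}(\lambda)}{\mathcal R_{\rm minmax}(\lambda)}\ \le\ C\,d^{1/4}\log T .$$

The extremal spectrum has $\lfloor\sqrt d\rfloor$ zero eigenvalues and all others equal to $T$. On it, Clipped LinUCB has regret $\tilde O(\sqrt{dT})$, while every warm-started LinUCB has worst-case regret $\tilde\Omega(d^{3/4}\sqrt T)$.

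Table 1 gives the rates when $k\le d/2$ eigenvalues are zero and the rest equal $\bar\lambda\in[T/d,T^2]$. The calculations for the corollary and the table are in Appendix B.2.

| Offline regime | Minimax regret | Best-tuned warm-started LinUCB |
|---|---|---|
| $\bar\lambda\le T/k$ | $T\sqrt{d/\bar\lambda}$ | $T\sqrt{d/\bar\lambda}$ |
| $T/k\le\bar\lambda\le T$ | $k\sqrt T+T\sqrt{d/\bar\lambda}$ | $\sqrt{dkT}$ |
| $T\le\bar\lambda\le dT/k$ | $k\sqrt T+T\sqrt{d/\bar\lambda}$ | $T\sqrt{dk/\bar\lambda}$ |
| $\bar\lambda\ge dT/k$ | $k\sqrt T$ | $k\sqrt T$ |

*Table 1: All entries are tight up to logarithmic factors. For $k=0$ only the first row applies.*

Across the second row, a $k$-fold increase in offline data does not improve the rate of warm-started LinUCB. To reach regret $\tilde O(k\sqrt T)$, it needs $\bar\lambda$ of order $dT/k$. With clipping, $dT/k^2$ is enough.

## 6 Conclusion and Future Work

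Warm-started LinUCB is polynomially suboptimal in linear bandits with unbiased offline data, however its radius is chosen. Its worst-case loss over offline spectra is $\tilde\Theta(d^{1/4})$, and clipping the offline Gram matrix removes this loss.

**Future Work.** Our bounds on $\mathcal R_{\rm warm}$ need not match for an individual spectrum with $D\gg k$. The hard instance uses exponentially many arms and very large constants, so it does not show how large the effect is at practical dimensions. The argument also does not cover warm-started Thompson sampling, which violates the ordering in Lemma 4.1.

## A Proof of Results in Section 4

We work in an eigenbasis of $W$. There are independent standard Gaussians $g_j$ such that
$$\hat\theta_{0,j}=\frac{\lambda_j\theta_j^*+\sqrt{\lambda_j}\,g_j}{1+\lambda_j}.\tag{5}$$

### A.1 Proof of Lemma 4.1

Fix $0\le n\le T$. Let $Z_n(s)=\sum_{i:\,n_i\le n}Y_i$, evaluated after round $s$. A round has one of three effects.

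- If the selected group has count less than $n$, then $Z_n$ and $X_n$ change by the same amount.
- If its count is exactly $n$, it leaves the sum. Then $Z_n$ changes by $-Y_i$ and $X_n$ is unchanged.
- Otherwise neither quantity changes.

Let $s\le t$ be the last round in which a group with count $n$ and $Y_i<0$ is selected. By condition 2, $Z_n(s)\le\delta r(n_0+n)$. If there is no such round, take $s=0$, and the same bound holds because $Z_n(0)\le0$. After round $s$ the difference $Z_n-X_n$ never increases. So condition 1 gives
$$Z_n(t)\le F+\delta r(n_0+n).$$

Put $c_n=\frac1{n_0+n}-\frac1{n_0+n+1}$ for $n<T$, and $c_T=\frac1{n_0+T}$. Since $1/N_i=\sum_{n=n_i}^Tc_n$, we have
$$\sum_i\frac{Y_i}{N_i}=\sum_{n=0}^Tc_nZ_n(t).$$
The claim follows from $\sum_nc_n=1/n_0$ and $\sum_nc_n(n_0+n)\le2+\log T$. ∎

### A.2 Proof of Theorem 4.2

Write $\epsilon=b/\ell^2$, $\sigma=1/(\ell\sqrt T)$ and $\zeta=4\sqrt{\log T}\le\sqrt\ell/25$.

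**Step 1: The instance is valid.**

By (4), $r\ge k/3\ge\ell^5/3$, so $q\ge\ell$. Also
$$m\ge d_{\rm eff}-k-1\ge d_{\rm eff}/2\ge r\ell^5 .$$
Since $n_0=T\ell^4/(4rm)$ and $r,m\le d$, we obtain
$$1+\lambda_j\le\frac{8n_0}{\ell^4}\ \ (j\le k),\qquad rn_0\le T,\qquad (1+\zeta)\sqrt{rT}\le Tb,\qquad \zeta\le\mu\sqrt T.\tag{6}$$

From $p_j\lambda_j\le T$ and $p_j\le1$, every $u\in U$ satisfies
$$\|u\|\le1/\ell,\qquad \|u\|_{V_0^{-1}}\le\sigma .$$
By (6), $\tau_i^2\le8/\ell^4$. Also $\Delta\le1$, so all arms lie in the unit ball. Next,
$$\|\theta^*\|^2\le r\mu^2n_0+\tfrac14+k\gamma_0^2\le\tfrac12+\frac{16d^6}{T\ell^{10}}\le1 .$$
There are at most $r2^{d-k-1}+2d+2\le2^d$ arms. Every arm other than $a^*$ has gap at least $\Delta/2$.

**Step 2: The good event.**

At time $t$, let $I_i$ be the set of rounds so far in which group $i$ was pulled. Put $n_i=|I_i|$ and $N_i=n_0+n_i$. By (6), $\sum_iN_i\le2T$. Let $u_s$ be the $U$-component of $a_s$, with $u_s=0$ if $a_s$ is not a group arm. Define
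$$\hat b=\max_{u\in U}\langle u,\hat\theta_0\rangle,\qquad \nu=\hat b-\mu,\qquad S_i=n_0\tau_i\hat\theta_{0,i}+\sum_{s\in I_i}\eta_s,\qquad Y_i=S_i-\nu n_i .$$
The totals $Y_i$ have increments $\eta_s-\nu$. Define $X_n$ from these as in Lemma 4.1.

Let $\mathcal E$ be the event that the following hold at all times up to $T$.

- **(E1)** $b/2\le\hat b\le b$.
- **(E2)** At time zero, $\sum_iS_i\le0$.
- **(E3)** $|S_i|\le\zeta\sqrt{N_i}$ for $i\le r$, and $|g_j|\le\zeta$ for $j\in J$. Until a logging arm is pulled online, $|\hat\theta_{t,j}-\theta_j^*|\le\zeta/\sqrt{(V_t)_{jj}}$ for $r<j\le k$ and for $j=d$.
- **(E4)** $\|\sum_{s\le t}u_s\eta_s\|_{V_0^{-1}}\le\sigma\sqrt{rT}$.
- **(E5)** $X_n(s')-X_n(s)\le F:=6\log T/b$ for all $0\le n\le T$ and $s\le s'$.

We bound the probability of each. Put $\pi_j=\lambda_j/(1+\lambda_j)$.

*(E1).* By (5), $\hat b=\frac bm\sum_{j\in J}p_j\pi_j|g_j|$. On $J$ we have $\pi_j\ge0.9$. So the mean of $\hat b$ lies in $[0.7b,0.8b]$, and its variance is at most $b^2/m$. By Chebyshev's inequality, (E1) fails with probability at most $25/m$.

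*(E2).* At time zero, $\sum_iS_i\sim N(n_0\mu P,\,n_0P)$ with $P=\sum_{i\le r}\pi_i\le r$. If $P=0$, then (E2) is certain. Otherwise the mean is $\mu\sqrt{n_0P}\le1/2$ standard deviations, so (E2) has probability at least $0.3$.

*(E3).* We may draw in advance the noises for the successive pulls of each group, each sentinel and the safe arm. For a fixed coordinate and pull count, the normalized quantity in (E3) is Gaussian, with variance at most $1$ and mean in $[-1,1]$. A union bound gives failure probability at most $2d(T+1)e^{-(\zeta-1)^2/2}\le1/T$.

*(E4).* The squared norm is a submartingale whose final mean is at most $T\sigma^2$. By Doob's inequality, (E4) fails with probability at most $1/r$.

*(E5).* Condition on offline data satisfying (E1), so that $\nu\ge b/4$. For fixed $n$ and $s$, the process $\exp\big(2\nu(X_n(s')-X_n(s))\big)$, $s'\ge s$, is a martingale of mean one. By Ville's inequality it exceeds $e^{2\nu F}\ge T^3$ with probability at most $T^{-3}$. A union bound over $(n,s)$ gives failure probability at most $4/T$.

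Hence $\mathbb P(\mathcal E)\ge1/4$. The rest of the proof is deterministic on $\mathcal E$.

Call a time $t\ge0$ *clean* if rounds $1,\dots,t$ pulled neither $a^*$ nor a logging arm, and their total regret is at most $T\Delta$. All times before a clean time are clean.

**Step 3: Estimates and widths at a clean time.**

At a clean time, $V_t$ is block diagonal. One block is $\{1,\dots,r\}\cup J$, and every other coordinate forms its own block. Put $\phi_i=\tau_i\hat\theta_{t,i}$. The normal equations for (1) read
$$N_i\phi_i=S_i+\sum_{s\in I_i}\big(\mu-\langle u_s,\hat\theta_t\rangle\big),\tag{7}$$
$$\big[V_0(\hat\theta_t-\hat\theta_0)\big]_J=\sum_{i\le r}\sum_{s\in I_i}u_s\big(\eta_s+\mu-\phi_i-\langle u_s,\hat\theta_t\rangle\big).\tag{8}$$

Let $\omega=\sigma\|(\hat\theta_t-\hat\theta_0)_J\|_{V_0}$. By (E1), $|\langle u,\hat\theta_t\rangle|\le b+\omega$ on $U$. So (7) and (E3) give $|\phi_i|\le\zeta/\sqrt{N_i}+\mu+b+\omega$.

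Take $V_0^{-1}$-norms in (8). Using (E4), the bound $\sum_in_i/\sqrt{N_i}\le\sqrt{rT}$ and (6), we get
$$\omega\le\sigma^2\big[(1+\zeta)\sqrt{rT}+4Tb+2T\omega\big]\le\frac{5b+2\omega}{\ell^2}.$$
Thus $\omega\le6\epsilon$, and
$$|\langle u,\hat\theta_t-\hat\theta_0\rangle|\le6\epsilon\quad(u\in U),\qquad |\phi_i|\le\frac{\zeta}{\sqrt{N_i}}+2b.\tag{9}$$

For the widths, put $\bar u_i=N_i^{-1}\sum_{s\in I_i}u_s$. The Schur complement of the first $r$ coordinates in the large block is
$$Q=(V_0)_{JJ}+\sum_su_su_s^\top-\sum_iN_i\bar u_i\bar u_i^\top .$$
Cauchy–Schwarz and $N_i\ge n_i$ give $Q\succeq(V_0)_{JJ}$. For any $u$ supported on $J$, block inversion gives
$$\Big\|\sum_ic_i\tau_ie_i+u\Big\|^2_{V_t^{-1}}=\sum_i\frac{c_i^2}{N_i}+\Big\|u-\sum_ic_i\bar u_i\Big\|_{Q^{-1}}^2 .$$

For a group arm the last term is at most $4\sigma^2$. Hence
$$\frac1{\sqrt{N_i}}\le\|a(i,u)\|_{V_t^{-1}}\le\frac1{\sqrt{N_i}}+2\sigma^2\sqrt{N_i}\le\frac2{\sqrt{N_i}}.\tag{10}$$
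For $a^*$ we use $\|\sum_i\bar u_i\|^2_{Q^{-1}}\le r^2\sigma^2\le r^2/(2T)\le\sum_i1/N_i$. This gives
$$\|a^*\|_{V_t^{-1}}\le\frac q{2r}\Big(2\sum_i\frac1{N_i}\Big)^{1/2}.\tag{11}$$

**Step 4: A group arm is pulled only when the radius is moderate.**

Suppose $t$ is clean and $a_{t+1}=a(i,u)$. Write $N=N_i$ and $\beta=\beta_t$. Choose $\alpha$ with $2^\alpha n_0\le N<2^{\alpha+1}n_0$. Since $n_0\ge1$ and $N\le2T$, we have $\alpha<\ell$.

The regret so far is at most $T\Delta$. So some sentinel $e_j$ with $j\in B_\alpha$ has been pulled at most
$$\frac{2\ell T\Delta}{r\gamma_\alpha}=\frac qr\,2^\alpha n_0\le\frac N{32}$$
times. With (6), this gives $(V_t)_{jj}\le N/16$.

If $\beta\ge\zeta$, then by (E3) the index of this sentinel is at least $-\gamma_\alpha+4(\beta-\zeta)/\sqrt N$. By (9) and (10), the index of $a(i,u)$ is at most $4b+(\zeta+2\beta)/\sqrt N$. Since $a(i,u)$ was chosen,
$$2\beta\le5\zeta+(\gamma_\alpha+4b)\sqrt N .$$
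This also holds when $\beta<\zeta$. Multiply by $\sqrt N$ and use $\gamma_\alpha N\le2Tb$, $N\le2T$ and (6). We obtain $\beta\sqrt N\le6Tb$.

By (10), the index of the chosen arm is therefore at most
$$\phi_i+\langle u,\hat\theta_t\rangle+\beta/\sqrt{N_i}+12\epsilon .$$
The index of any group arm $a(j,u')$ is at least $\phi_j+\langle u',\hat\theta_t\rangle+\beta/\sqrt{N_j}$.

We compare with two choices of $(j,u')$. Taking $j=i$ and $u'$ the maximizer that defines $\hat b$, and applying (9) twice, gives
$$\hat b-24\epsilon\le\langle u,\hat\theta_0\rangle\le\hat b.\tag{12}$$
Taking $u'=u$ gives
$$\phi_j\le\phi_i+12\epsilon\qquad\text{whenever }n_j\le n_i.\tag{13}$$

**Step 5: The estimate of the optimal arm stays low.**

Let $t$ be clean. Then (12) holds for every group arm pulled so far. With (9), this gives $|\langle u_s,\hat\theta_t\rangle-\hat b|\le30\epsilon$ for all such rounds $s$. By (7),
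$$|\phi_i-Y_i/N_i|\le30\epsilon\qquad(i\le r).\tag{14}$$

Inequalities (13) and (14), applied at the earlier clean times, give condition 2 of Lemma 4.1 with $\delta=72\epsilon$. The other hypotheses are (E2) and (E5). Using $1/(bn_0)=4r\mu/\ell$ and $\epsilon=\mu/\ell$, we find
$$\Phi:=\sum_{i\le r}\phi_i\le\frac{6\log T}{bn_0}+72\epsilon r(2+\log T)+30\epsilon r\le\frac{270\log T}{\ell}\,r\mu\le\frac{r\mu}{10}.\tag{15}$$

**Step 6: After a clean time, neither $a^*$ nor a logging arm is pulled.**

Let $t$ be clean, and let $\beta\ge0$ be arbitrary. Let $h$ be the largest index among the group arms and the safe arm. Since $\lambda_d>T/d^2\ge T^{2/3}$, (E3) gives $\hat\theta_{t,d}\ge0.4$. Hence $h\ge0.4\Delta$.

Put $z_i=\beta/\sqrt{N_i}$ and $z=\max_iz_i$. Since $U$ is symmetric, (10) gives $\phi_i+z_i\le h$ for every $i$. Summing over $i$ gives $\sum_iz_i\le rh-\Phi$. Also, by (9) and $1/\sqrt{n_0}=4\sqrt\ell\,\Delta$,
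$$z\le h+\frac\zeta{\sqrt{n_0}}+2b\le h+0.2\,\ell\Delta\le0.6\,\ell h .$$

By the AM–GM inequality,
$$\Big(2\sum_iz_i^2\Big)^{1/2}\le\sqrt{2z(rh-\Phi)}\le\frac{qz}2+\frac{rh-\Phi}q .$$
Using (11) and (15), the index of $a^*$ is at most
$$\frac q{2r}\Big[\Big(1-\frac1q\Big)\Phi+\frac{rh}q+\frac{qz}2\Big]\le\frac\Delta{10}+\frac h2+\frac z{4\ell}\le0.9h<h .$$

Now consider a logging arm $x_j$. Its mean is nonpositive, so its estimate is at most $T^{-1/2}\sqrt{1+\lambda_j}\,|\hat\theta_{t,j}-\theta^*_j|$. The quantity $\sqrt{1+\lambda_j}\,|\hat\theta_{t,j}-\theta^*_j|$ is at most:

- $\zeta$ for $r<j\le k$ and for $j=d$, by (E3);
- $\zeta+3b\sqrt{n_0}\le2\zeta$ for $j\le r$, by (9);
- $\zeta+\omega/\sigma\le\zeta+6\mu\sqrt T$ for $j\in J$, by (E3) and Step 3.

By (6), the estimate of $x_j$ is thus at most $7\mu=14\Delta/q\le h/4$.

The width of $x_j$ is at most $1/\sqrt T$. Since $\min_iN_i\le2T/r$, its bonus is at most $z\sqrt{2/r}\le h/4$. So its index is also less than $h$.

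**Step 7: The final bound.**

If time $T$ is clean, then $a^*$ is never pulled and $R_T\ge T\Delta/2$. Otherwise consider the first time that is not clean. By Step 6, it can only fail because its regret exceeds $T\Delta$. In both cases,
$$R_T\ge\frac{T\Delta}2=\frac{\sqrt{rmT}}{4\ell^{5/2}}\ge\frac{\sqrt{k\,d_{\rm eff}T}}{10\,\ell^{5/2}},$$
using $r\ge k/3$ and $m\ge d_{\rm eff}/2$. ∎

### A.3 Proof of Proposition 4.3

Put $\rho_j=\sqrt{T/\lambda_j}\in(0,\infty]$ and $n=\lceil\Gamma/2\rceil$. We first find $w\ge0$ with $\|w\|\le1$ and $\sum_j\min(1,w_j\rho_j)\ge\Gamma/2$.

- If $\rho_n^2\ge\Gamma/2$, take $w_j=n^{-1/2}$ for $j\le n$, and zero elsewhere.
- Otherwise let $s^2=\sum_{j\ge n}\rho_j^2$. The definition of $\Gamma$ gives $s\ge\Gamma-(n-1)\ge\Gamma/2$. Take $w_j=\Gamma\rho_j/(2s^2)$ for $j\ge n$, and zero elsewhere.

Let $c_j^2=(w_j^2+1/d)/2$. The arm set consists of the vertices of $\prod_j[-c_j,c_j]$ and the vectors $\sqrt{\lambda_j/n'}\,e_j$. Here $n'$ is large enough that these vectors lie in the box. Each of them is pulled $n'$ times offline.

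Draw independent uniform signs $\chi_j$, and set $\theta_j^*=\chi_j\vartheta_j$ with $\vartheta_j=\frac12(Tc_j^2+\lambda_j)^{-1/2}$. Then $\|\theta^*\|^2\le d^2/(2T)\le1$.

Flipping $\chi_j$ changes the law of all observations by KL divergence at most $2\vartheta_j^2(Tc_j^2+\lambda_j)=1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, so $\mathbb E[\chi_ja_{t,j}]\le c_j/2$. Therefore
$$\mathbb ER_T\ge\frac T2\sum_j\vartheta_jc_j\ge\frac{\sqrt T}{4\sqrt2}\sum_j\min(1,c_j\rho_j)\ge\frac{\Gamma\sqrt T}{16}.$$
∎

### A.4 Proof of Theorem 4.5

We analyse (1)–(2) with a deterministic matrix $M\succeq I$ in place of $V_0$, keeping $\hat\theta_0$. Write $G_t=\sum_{s\le t}a_sa_s^\top$ and $M_t=M+G_t$. Let $\Lambda$ bound $\log(\det M_T/\det M)$ for all arm sequences.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). First, with probability at least $1-1/T$,
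$$\Big\|\sum_{s\le t}a_s\eta_s\Big\|^2_{M_t^{-1}}\le\Lambda+2\log T\quad\text{for all }t\le T .$$
Second, $\sum_{t\le T}\|a_t\|^2_{M_{t-1}^{-1}}\le2\Lambda$ always holds.

**Lemma A.1.** *Suppose that, with probability at least $1-1/T$, we can write $\hat\theta_0-\theta^*=\xi'+\xi''$ with $\|\xi'\|_M+\sqrt T\|\xi''\|\le B$. Then the radius $\beta=B+\sqrt{\Lambda+2\log T}$ gives*
$$\mathbb ER_T\le2\beta\sqrt{2T\Lambda}+2B\sqrt T+4 .$$

*Proof.* Let $\theta'=\theta^*+\xi''$. Then
$$M_t(\hat\theta_t-\theta')=M\xi'-G_t\xi''+\sum_{s\le t}a_s\eta_s .$$
The first two terms have $M_t^{-1}$-norms at most $\|\xi'\|_M$ and $\sqrt T\|\xi''\|$. So with probability at least $1-2/T$, we have $\|\hat\theta_t-\theta'\|_{M_t}\le\beta$ for all $t$.

On this event, (2) gives $\langle a^*-a_t,\theta'\rangle\le2\beta\|a_t\|_{M_{t-1}^{-1}}$. Sum over $t$ and apply Cauchy–Schwarz. Replacing $\theta'$ by $\theta^*$ adds at most $2T\|\xi''\|\le2B\sqrt T$. The failure event contributes at most $4$. ∎

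We bound $\Lambda$ by the water-filling argument of Valko et al. (2014), also used by Han et al. (2026). Take $M$ diagonal. Hadamard's inequality and $\operatorname{tr}G_T\le T$ give, for every $x>0$,
$$\log\frac{\det M_T}{\det M}\le\sum_j\log\Big(1+\frac{(G_T)_{jj}}{M_{jj}}\Big)\le\#\{j:M_{jj}<T/x\}\log(1+T)+x.\tag{16}$$

Put $\kappa=1+\log(1+T)$ and $\zeta'=1+\sqrt{2\log(2dT)}$. By (5), with probability at least $1-1/T$,
$$|\hat\theta_{0,j}-\theta_j^*|\le\zeta'/\sqrt{1+\lambda_j}\quad\text{for all }j.\tag{17}$$

Now take $M=V_0$. With $x=D$, the bound (16) is at most $\kappa D$. The middle expression in (16) is also at most $\kappa d_{\rm eff}$, because $\log(1+y)\le\kappa y/(1+y)$ for $0\le y\le T$. So we may take $\Lambda=\kappa\min(D,d_{\rm eff})$.

Let $\xi'$ hold the coordinates of $\hat\theta_0-\theta^*$ with $\lambda_j\le T$, and let $\xi''$ hold the rest. By (17),
$$\|\xi'\|_M^2+T\|\xi''\|^2\le\zeta'^2\sum_j\min(1,T/\lambda_j)\le2\zeta'^2d_{\rm eff}.$$
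Lemma A.1 with $B=2\zeta'\sqrt{d_{\rm eff}}$ gives the theorem. The additive constant is absorbed because $d_{\rm eff}T\ge1/2$ under Assumption 3.2. ∎

## B Proof of Results in Section 5

### B.1 Proof of Theorem 5.1

If $\Gamma<1$, then (3) gives $D=1$ and $d_{\rm eff}\le\Gamma^2$, so Theorem 4.5 applies.

Otherwise let $M$ be the clipped matrix. Since $\Gamma\le d\le T$, we have $M\succeq I$. Write $\Gamma=j+s$ at the minimizing $j$. Then
$$\sum_i\min\Big(1,\frac{T}{\Gamma(1+\lambda_i)}\Big)\le j+\frac{s^2}\Gamma\le\Gamma .$$

This has two consequences. At most $\Gamma$ eigenvalues of $M$ are below $T/\Gamma$, so (16) with $x=\Gamma$ allows $\Lambda=\kappa\Gamma$. Also, (17) gives $\|\hat\theta_0-\theta^*\|_M^2\le\zeta'^2\Gamma$.

Apply Lemma A.1 with $\xi''=0$ and $B=\zeta'\sqrt\Gamma$. ∎

### B.2 Proof of Corollary 5.2 and Table 1

**Upper bound on the ratio.** By Theorem 4.5 and Proposition 4.3, the ratio is at most $C\log T\cdot\sqrt{D\,d_{\rm eff}}/\Gamma$. If $\Gamma<1$, then $\sqrt{D\,d_{\rm eff}}\le\Gamma$. Otherwise (3) gives $D\le2\Gamma$ and $d_{\rm eff}\le\min(d,\Gamma^2)\le\Gamma\sqrt d$. So $\sqrt{D\,d_{\rm eff}}/\Gamma\le\sqrt2\,d^{1/4}$.

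**Lower bound on the ratio.** Take $k=\lfloor\sqrt d\rfloor$ zero eigenvalues, with the rest equal to $T$. Then $d_{\rm eff}\ge d/2$ and $\Gamma\le2\sqrt d$. Divide the bound of Corollary 4.4 by that of Theorem 5.1.

**Table 1.** For the spectra in the table, $\Gamma\asymp k+\sqrt{dT/\bar\lambda}$. The choice $j=k$ gives the upper bound, and (3) gives $\Gamma\ge k$. For the remaining term, each $j\le3d/4$ leaves a square root of at least $\frac12\sqrt{dT/\bar\lambda}$. Each larger $j$ is itself at least $\frac34\sqrt{dT/\bar\lambda}$, since $\bar\lambda\ge T/d$. This gives the minimax column.

In the first row, $D\le\lceil T/\bar\lambda\rceil$ and $D\,d_{\rm eff}\le2dT/\bar\lambda$. So Theorem 4.5 matches the minimax rate.

In the other rows, $D=k$ and $d_{\rm eff}\asymp k+d\min(1,T/\bar\lambda)$. Corollary 4.4 and Theorem 4.5 then give the stated rates. ∎
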